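# Undecidability of Complexity Reduction by Local Attack Identification in Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local attack identification lowers the cost of resilient state estimation by inspecting small groups of projected sensor estimates separately. For linear systems the groups come from a coordinate decomposition, and Kim, Lee, Sandberg, and Johansson asked for conditions under which nonlinear systems admit one. It is shown that no algorithmically checkable condition is both necessary and sufficient. The examples are undriven harmonic oscillators with polynomial outputs, redundantly observable against $q$ attacks. No algorithm separates the systems that decompose into groups of at most $6q+3$ sensors from those in which every decomposition has a group containing all sensors. A similar gap is undecidable when arbitrary Lipschitz projections are allowed. Both results hold for every $q\ge1$, with suitable fixed numbers of states and sensors. When small groups exist, the noise gain certified by the method has no computable bound. If the size of the system may vary, the decomposition problem is undecidable already for quadratic outputs. For linear systems it is decidable.

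**Index Terms:** Resilient state estimation, sensor attack identification, redundancy, nonlinear systems, undecidability.

## I. Introduction

A controller that reads its sensors over a network must expect some readings to be forged. Resilient state estimation asks for an accurate estimate when up to $q$ of $p$ sensors report arbitrary values. The direct solution removes $q$ sensors in every possible way and tests the others for consistency, which takes $\binom pq$ cases [2]–[4].

Kim, Lee, Sandberg, and Johansson [1] lowered this number for uniformly observable nonlinear systems. They project each sensor's partial state estimate and test the projected estimates in groups $P_1,\dots,P_l$. If every group is sufficiently redundant, then $\sum_j\binom{|P_j|}{q}$ cases suffice. They construct the groups from a coordinate decomposition, which they find for every linear system. Conditions for its existence in the nonlinear case are left as future work. This paper shows that the construction cannot be extended to a complete procedure for polynomial systems.

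### A. Related Work

Redundant observability is studied in [2], [3] for linear systems and in [4] for uniformly observable systems. Linear estimation problems are divided along eigenvalues in [5], [6]. The closest hardness results are those of Mao, Mitra, Sundaram, and Tabuada [6]. They show that linear secure state reconstruction is NP-hard and that checking sparse observability is coNP-complete. In their setting, finding the decomposition is the easy step. We know of no earlier undecidability result for the existence of the groups or the decomposition of [1].

Undecidability is known for other properties of dynamical systems, including mortality of piecewise affine maps [7] and, recently, stability of polynomial vector fields [8], [9]. In our examples the dynamics are linear, and the difficulty lies entirely in how the sensors overlap.

We use several established ideas. Tapes are encoded by real numbers as in [10], [7], and we use Hooper's immortality theorem [11] as [7] does. Sums along paths are a classical obstruction to solving cohomological equations [12] and to representing a function as a sum of functions of fewer variables [13]. The new step is to make the existence of small sensor groups depend on such an equation, while every sensor satisfies the global observability assumption of [1].

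### B. Contribution

Let $q\ge1$, $m\ge5$, and $p=(2q+1)(m+2)$. All systems below are $2q$-redundantly observable, have no input, and consist of harmonic oscillators with rational polynomial outputs.

We first treat the general scheme of [1, Theorem 2]. No algorithm separates systems that admit groups of at most $4q+2$ sensors from systems that need a group of at least $2qm$ sensors. For $m\ge15q$, this is a gap between $O(p)$ cases, with $q$ fixed, and at least $\frac12\binom pq$ cases.

We then treat the decomposition of [1, Section III-C]. Here the undecidable gap is between groups of at most $6q+3$ sensors and a group of all $p$ sensors. With the numbers of states and sensors allowed to vary, a gap between groups of relative size $\varepsilon$ and $1-\varepsilon$ is undecidable for quadratic outputs.

In each problem, neither answer can always be certified by a terminating computation. We also show that the error bound of [1, Theorem 2] for small groups can exceed any computable function of the system.

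### C. Organization

Section II states the problems and settles the linear case. Section III-A encodes Turing machines by polynomial data. Sections III-B and III-C turn these data into sensors, and Section III-D derives undecidability. Section IV gives an example, and Section V concludes.

## II. Problem Formulation and Preliminaries

### A. Notation

We write $[p]=\{1,\dots,p\}$, and $\mathrm{col}$ stacks vectors. The norm $\|\cdot\|$ is the infinity norm in real coordinates, and $L(\cdot)$ is the corresponding Lipschitz constant. For $\Phi=\mathrm{col}\{\Phi_i\}$, we put $\Phi_I=\mathrm{col}\{\Phi_i\}_{i\in I}$. The Euclidean unit sphere in $\mathbb R^4$ is $\mathbb S$. A diffeomorphism on a compact set is the restriction of a $C^1$ diffeomorphism between open sets. Smooth means $C^\infty$.

### B. Problem Formulation

Consider $\dot x=f(x)+g(x)u$, with state in a compact set $\mathcal X\subset\mathbb R^n$ and scalar outputs $h_1(x),\dots,h_p(x)$. The outputs are noisy, and at most $q$ of them are attacked. Assumption 1 of [1] requires that, for each $i$ and some $n_i$, the functions

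$$\Phi_i=\mathrm{col}\{L_f^{k-1}h_i\}_{k=1}^{n_i}$$

form part of a global coordinate system and obey a closed, uniformly observable subsystem. When $g=0$, the latter means that $L_f^{n_i}h_i$ is a function of $\Phi_i$. An unattacked sensor then supplies an estimate of $\Phi_i(x)$.

The system is *$2q$-redundantly observable* if $\Phi_I$ is an injective immersion on $\mathcal X$ whenever $|I|\ge p-2q$.

A map $\Psi=\mathrm{col}\{\Psi_i\}_{i\in P}$ is *$2q$-redundant* if two states at which at most $2q$ of its components differ have the same image. It is *$2q$-Lipschitz redundant* if, for some $M$,

$$\|\Psi(x)-\Psi(x')\|\le M\|\Psi_I(x)-\Psi_I(x')\|\tag{1}$$

for all $x,x'\in\mathcal X$ and all $I\subset P$ with $|I|\ge|P|-2q$.

The next two definitions record the hypotheses of [1, Theorem 2] and of [1, Section III-C], respectively.

**Definition 1.** A *local scheme* consists of groups $P_1,\dots,P_l$ covering $[p]$ and Lipschitz projections $T_i^j:\mathbb R^{n_i}\to\mathbb R^{n_i^j}$, $n_i^j\le n_i$, for $i\in P_j$. Each $\Psi^j=\mathrm{col}\{T_i^j\circ\Phi_i\}_{i\in P_j}$ must be $2q$-Lipschitz redundant, and $\Psi=\mathrm{col}\{\Psi^j\}_j$ must be an injective immersion on $\mathcal X$. □

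**Definition 2.** A *decomposition* consists of diffeomorphisms $T_x$ on $\mathcal X$ and $T_i$ on $\Phi_i(\mathcal X)$, and a partition $T_x(x)=\mathrm{col}\{\mathsf x^j\}_{j=1}^l$, such that

$$T_i(\Phi_i(x))=\mathrm{col}\{\phi_i^j(\mathsf x^j)\}_{j\in N_i},\qquad x\in\mathcal X,\tag{2}$$

for some $N_i\subset[l]$ and nonconstant maps $\phi_i^j$. Its groups are $P_j=\{i:j\in N_i\}$. □

Both objects exist trivially for a $2q$-redundantly observable system, with the single group $[p]$. The question is whether the groups can be small.

**Problem 1.** Given a system and an integer $\bar p$, decide whether there is a local scheme with $\max_j|P_j|\le\bar p$. □

**Problem 2.** Decide the same question for decompositions. □

### C. Preliminaries

The linear case gives a point of comparison.

**Proposition 1.** Problems 1 and 2 are decidable for linear systems with rational coefficients when $\mathcal X$ has nonempty interior. □

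*Proof:* Differentiate a local scheme at an interior point. The maps $\Phi_i$ are linear and onto, so differentiability of $\Psi$ gives differentiability of the $T_i^j$. Inequality (1) passes to derivatives. We obtain a scheme with the same groups and linear projections. At most $n$ groups are needed for injectivity and at most $p$ for covering $[p]$.

Likewise, differentiating (2) gives a linear decomposition with no larger groups, and $l\le n$. Both problems therefore reduce to finitely many first-order statements about real matrices. These are decidable by Tarski's theorem [14]. ■

Our nonlinear examples have state $(x_1,\dots,x_N)\in\mathbb C^N=\mathbb R^{2N}$, with

$$\dot x_\nu=\sqrt{-1}\,\omega_\nu x_\nu,\qquad g=0,\qquad \mathcal X=\{x:|x_\nu|\le2\ \text{for all }\nu\}.\tag{3}$$

The frequencies $\omega_\nu$ are positive integers. The set $\mathcal X$ is convex and invariant.

A *reading* of frequency $\omega_\nu$ is a function $x_\nu+R$, where $R$ is a rational polynomial in $x_1,\dots,x_{\nu-1}$ and their conjugates, and $L_fR=\sqrt{-1}\,\omega_\nu R$. We specify a sensor by a list of readings with distinct frequencies. Its scalar output is the sum of their real parts.

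**Lemma 1.** Such a sensor satisfies [1, Assumption 1], and $\Phi_i$ is an invertible real-linear image of its list of readings. □

*Proof:* Replace each leading variable $x_\nu$ by its reading, and keep the other variables. This is a triangular polynomial automorphism. It preserves (3) and makes the output linear. The readings form a closed linear subsystem with distinct eigenvalues $\pm\sqrt{-1}\,\omega_\nu$, all of which appear in the output. Its observability matrix is invertible by the Vandermonde determinant. ■

An invertible linear change of $\Phi_i$ does not affect Problems 1 and 2, so we identify $\Phi_i$ with the list of readings. A system specified in this way is *admissible* if it is $2q$-redundantly observable.

Except in Theorem 3, we take $\omega_\nu=\nu$ and use the following conventions.

- We write $c=x_1$ and $\varrho=|c|^2$. The other oscillators are named by bold letters.
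- The *value* of $x_\nu$ is the first integral $\bar c^{\,\nu}x_\nu$. It is denoted by the same letter in ordinary type. For oscillators belonging to a vector $\boldsymbol\xi$, we take the real part, so that $\xi$ is a real vector.
- If $Q$ is a rational polynomial in $\varrho$ and the values of earlier oscillators, then $\langle x_\nu;Q\rangle:=x_\nu+c^\nu Q$ is a reading. The notation applies to vectors entry by entry.

At a *real state*, meaning $c=1$ and all $x_\nu\in\mathbb R$, every value equals its oscillator and $\langle x_\nu;Q\rangle=x_\nu+Q$.

Finally, a configuration of a Turing machine consists of a state, a head position, and an arbitrary infinite tape. It is *immortal* if the machine never halts from it. Hooper [11] proved that no algorithm decides whether a given machine has an immortal configuration. By compactness, a machine with none has a uniform bound on its number of steps. Whether a given bound holds is a finite check, so the machines with no immortal configuration can be enumerated.

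## III. Main Results

The constructions have a common idea. The $2q+1$ sensors of one block measure the same quantity, with different nonlinear offsets. To use these sensors in a small group, each must correct its offset from its own data. A common correction exists when a certain difference equation is solvable. When the offsets accumulate without bound along a chain of states, no choice of projections works.

### A. Encoding of Turing Machines

**Definition 3.** A *program* is a finite list of rules $(\alpha_r,\beta_r,\kappa_r)$. The maps $\alpha_r,\beta_r:\mathbb R^4\to\mathbb R^4$ and $\kappa_r:\mathbb R^4\to\mathbb R$ are rational polynomials, and $\alpha_r,\beta_r$ send $\mathbb S$ into $[-1,1]^4$.

The program is *solvable* if some smooth $\varphi:\mathbb R^4\to\mathbb R$ satisfies

$$\varphi(\alpha_r(\theta))=\kappa_r(\theta)+\varphi(\beta_r(\theta))\qquad\text{for all }r\text{ and }\theta\in\mathbb S.\tag{4}$$

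A *run* is a sequence $(r_\mu,\theta_\mu)$, $\mu=0,1,\dots$, with $\theta_\mu\in\mathbb S$, with $\beta_{r_\mu}(\theta_\mu)=\alpha_{r_{\mu+1}}(\theta_{\mu+1})$, and with costs $k_\mu:=\kappa_{r_\mu}(\theta_\mu)\ge0$. Put $C_\tau=\sum_{\mu<\tau}k_\mu$. The program is *divergent* if it has an infinite run with $C_\tau\to\infty$. □

**Lemma 2.** The following programs can be computed.

1. From a machine, a program that is divergent if the machine has an immortal configuration and solvable otherwise. If the machine can make $\tau+1$ steps, this program has a run, indexed by $0,\dots,\tau$, with $C_\tau=\tau$.
2. From a machine and a finite input, a program that is divergent if the machine halts on that input and solvable otherwise. The input enters only through one rational constant in the maps $\beta_r$. □

*Proof:* Let the states be $1,\dots,\bar\sigma$ and the symbols $1,\dots,\bar a$, with $1$ the blank. Write a configuration as a state, a left word, and a right word, with the head on the first letter of the right word. Put $b=12\bar a+1$.

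Encode an infinite word $W$ by $\sum_{k\ge1}6W_kb^{-k}\in(0,\frac12]$. Conversely, assign a word to every real $t$ as follows. If $|bt-6a|<2$ for a symbol $a$, which is then unique, let $\mathrm{word}(t)$ be $a$ followed by $\mathrm{word}(bt-6a)$. Otherwise let it be blank. This inverts the encoding.

For $r=(\sigma,a,a')$, define

$$D_r=\{\eta:|\bar\sigma\eta_1-\sigma|<\tfrac12,\ |b\eta_2-6a|<2,\ |b\eta_3-6a'|<2,\ |\eta_4|<\tfrac12\},$$

$$\alpha_r(\theta)=\Big(\frac\sigma{\bar\sigma},\ \frac{6a+\theta_1}b,\ \frac{6a'+\theta_2}b,\ \frac{\theta_3}4\Big).$$

The open boxes $D_r$ are disjoint, and $\alpha_r(\mathbb S)\subset D_r$. A point of $D_r$ represents the configuration $(\sigma,\mathrm{word}(\eta_2),\mathrm{word}(\eta_3))$. An *exact code* has first coordinate $\sigma/\bar\sigma$, the encodings of two words as its next coordinates, and $0<\eta_4\le\frac18$. Every exact code lies in some $\alpha_r(\mathbb S)$.

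Call $r$ *halting* if the machine halts in state $\sigma$ on symbol $a'$. Otherwise it writes some $a''$ and enters some $\sigma'$. For a right move and a left move, respectively, put

$$F_r(\eta)=\Big(\frac{\sigma'}{\bar\sigma},\ \frac{6a''+\eta_2}b,\ b\eta_3-6a',\ \eta_4^2\Big),$$

$$F_r(\eta)=\Big(\frac{\sigma'}{\bar\sigma},\ b\eta_2-6a,\ \frac{6a}b+\frac{6a''+b\eta_3-6a'}{b^2},\ \eta_4^2\Big).$$

The word of $(6a+t)/b$ is $a$ followed by $\mathrm{word}(t)$ whenever $|t|<2$. Hence, if $\eta\in D_r$ and $F_r(\eta)$ lies in a box, then $F_r(\eta)$ represents the next configuration. Exact codes are sent to exact codes.

Choose smooth $\chi_r$ with compact support in $D_r$ and equal to $1$ on $\alpha_r(\mathbb S)$. Define

$$\mathcal R\varphi=\sum_{r\text{ not halting}}\chi_r\cdot(\varphi\circ F_r).$$

1) Take the rules $(\alpha_r,F_r\circ\alpha_r,1)$ for non-halting $r$. Exact codes turn computations into runs, which proves the claims about runs and divergence.

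If there is no immortal configuration, the number of steps is bounded. Now $(\mathcal R^k1)(\eta)\ne0$ only if the machine makes $k$ steps from the configuration represented by $\eta$. Thus $\varphi=\sum_{k\ge1}\mathcal R^k1$ is a finite sum. It satisfies $\varphi=\mathcal R1+\mathcal R\varphi$, which gives (4).

2) Let $\eta^*$ be the exact code of the initial configuration with $\eta_4^*=\frac18$. It is rational, and only $\eta_3^*$ depends on the input. Take the rules $(\alpha_r,F_r\circ\alpha_r,0)$ for non-halting $r$, and $(\alpha_r,\eta^*,\theta_3/4)$ for halting $r$.

If the machine halts, the run from $\eta^*$ returns to $\eta^*$ at a positive cost. Repeating it gives divergence.

Otherwise, put $\chi=\sum_{r\text{ halting}}\chi_r$ and

$$\varphi=\sum_{k\ge0}\mathcal R^k(\eta_4\chi)=\sum_{k\ge0}\eta_4^{2^k}\,\mathcal R^k\chi.$$

For each $\nu$, the operator $\mathcal R$ is bounded in the $C^\nu$ norm, so the $C^\nu$ norm of $\mathcal R^k\chi$ grows at most exponentially in $k$. Its support lies in $|\eta_4|<\frac12$. There the derivatives of $\eta_4^{2^k}$ of order at most $\nu$ are bounded by $2^{k\nu+\nu-2^k}$. The series therefore converges in every $C^\nu$ norm.

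We have $\varphi=\eta_4\chi+\mathcal R\varphi$. Also $\varphi(\eta^*)=0$, because the computation never reaches a halting box. These two facts give (4) for both kinds of rule. ■

Next we distribute each rule over $d:=2q+1$ sensors, so that it can be applied to one sensor at a time. Choose distinct rationals $s_{r,\iota}\in[0,1]$ for all rules $r$ and all $\iota\in\{0,\dots,d\}$. Lagrange interpolation in $s$ gives polynomials $A_i(s,\theta)\in\mathbb R^4$ and $K_i(s,\theta)\in\mathbb R$, $i\in[d]$, with

$$(A_i,K_i)(s_{r,\iota},\theta)=\begin{cases}(\beta_r(\theta),\kappa_r(\theta)),&i\le\iota,\\(\alpha_r(\theta),0),&i>\iota.\end{cases}\tag{5}$$

For $\xi=(s,\theta,\eta^1,\dots,\eta^d)\in\mathbb R^{4d+5}$, write $K_i(\xi)=K_i(s,\theta)$ and define

$$G(\xi)=\Big(\prod_{r,\iota}(s-s_{r,\iota}),\ \ \theta^\top\theta-1,\ \ \eta^1-A_1,\ \dots,\ \eta^d-A_d\Big)\in\mathbb R^{4d+2}.$$

The zero set $Z$ of $G$ has one point for each $r$, $\iota$, and $\theta\in\mathbb S$. It lies in $[-1,1]^{4d+5}$. Given a run, we denote by $\xi^{\mu,\iota}$ the point for $(r_\mu,\iota,\theta_\mu)$.

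**Lemma 3.** If $\varphi$ solves (4), there are smooth functions $U$ and $\gamma_i$ on $\mathbb R^{4d+5}$, scalar and vector valued respectively, such that

$$K_i(\xi)+\varphi(\eta^i)=U(\xi)+G(\xi)\cdot\gamma_i(\xi),\qquad i\in[d].\tag{6}$$
□

*Proof:* On $Z$, the left side equals $\varphi(\alpha_r(\theta))$ for every $i$, by (4) and (5). Let $U=K_1+\varphi(\eta^1)$. Then $K_i+\varphi(\eta^i)-U$ vanishes on $Z$.

The Jacobian of $G$ is onto along $Z$, since the roots $s_{r,\iota}$ are simple and $\theta\neq0$. Near a point of $Z$, Hadamard's lemma therefore writes the difference as $G\cdot\gamma_i$. Away from $Z$, multiply the difference by $G/(G^\top G)$ to obtain $\gamma_i$. A partition of unity joins these local choices. ■

### B. Local Schemes with Arbitrary Projections

**Theorem 1.** Fix $q,m\ge1$. From any program one can compute an admissible system with $p=(2q+1)(m+2)$ sensors, and dimension depending only on $q$ and $m$, with the following properties.

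1. If the program is solvable, there is a local scheme with smooth projections and $m+1$ groups, each of at most $4q+2$ sensors.
2. If the program is divergent, every local scheme has a group of at least $2qm$ sensors. This remains true if the projections are only continuous, each $\Psi^j$ is only $2q$-redundant, and $\Psi$ is only injective. □

In case 1, at most $(m+1)\binom{4q+2}q$ cases are inspected. In case 2, with $m\ge15q$, the method saves at most a factor of two, because

$$\frac{\binom{2qm}q}{\binom pq}\ge\Big(\frac{2q}{2q+1}\Big)^q\Big(\frac{m-1/2}{m+2}\Big)^q\ge\frac56e^{-1/2}>\frac12.$$

*Proof of Theorem 1:* Put $\Gamma(\xi)=(G(\xi),\,G(\xi)\otimes\xi)$. The oscillators are, in order,

$$c,\quad\mathbf v,\quad\boldsymbol\xi_1,\dots,\boldsymbol\xi_m,\quad\boldsymbol\pi_1,\dots,\boldsymbol\pi_m,\quad\mathbf w=x_N.$$

Each $\boldsymbol\xi_k$ has $4d+5$ entries, including vectors $\boldsymbol\eta_k^1,\dots,\boldsymbol\eta_k^d$. Each $\boldsymbol\pi_k$ has as many entries as $\Gamma$. Put $V=\varrho^Nv$. There are $m+2$ blocks of $d$ sensors each.

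| Sensor | Readings |
|---|---|
| Sensor $i$ of $H$ | $c$; $\mathbf v$; $\boldsymbol\eta^i_k$ and $\langle\boldsymbol\pi_k;\Gamma(\xi_k)\rangle$ for all $k$; $\langle\mathbf w;V\sum_kK_i(\xi_k)\rangle$ |
| Each sensor of $B_0$ | $\boldsymbol\pi_1,\dots,\boldsymbol\pi_m$ |
| Each sensor of $B_k$, $k\in[m]$ | $\boldsymbol\xi_k$ |

After any $2q$ sensors are removed, one sensor of each block remains. These give all oscillators except $\mathbf w$ directly, and then $\mathbf w$ by subtraction. The system is therefore admissible.

1) Take $P_0=H\cup B_0$ and $P_k=B_k$. Outside $H$, use identity projections. Sensor $i$ of $H$ adds $c^NV\sum_k\varphi(\eta_k^i)$ to its last reading and discards the readings $\boldsymbol\eta_k^i$. This is a smooth function of its own data. A cutoff outside a neighborhood of $\Phi_i(\mathcal X)$ makes it globally Lipschitz. By (6), the last reading becomes

$$\Omega_i=\mathbf w+c^NV\sum_k\big(U+G\cdot\gamma_i\big)(\xi_k).$$

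The map $\Psi$ is an injective immersion by the same triangular argument. For $k\ge1$, the components of $\Psi^k$ are identical, so (1) holds.

It remains to prove (1) for $\Psi^0$. Any allowed $I$ contains a sensor $i$ of $H$ and a sensor of $B_0$. Fix two states, and let $\Delta$ be the distance between their images under $\Psi_I^0$. Constants in $O(\Delta)$ will not depend on the states.

Subtracting the $\boldsymbol\pi$-readings of the two sensors gives each entry of $\Gamma(\xi_k)$ multiplied by some $c^\nu$. Multiplying further by $\bar c^{\,\nu}\varrho^{N-\nu}$ shows that $\varrho^N\Gamma(\xi_k)$ changes by $O(\Delta)$ between the states. Thus, for any entry $J$ of $\varrho^NG(\xi_k)$, both $J$ and $J\xi_k$ change by $O(\Delta)$.

Write $\xi=\xi_k$, and use primes for the second state. For any smooth scalar function $\gamma$,

$$|J\gamma(\xi)-J'\gamma(\xi')|\le|J-J'|\,|\gamma(\xi)|+L(\gamma)|J'|\,\|\xi-\xi'\|,$$

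$$|J'|\,\|\xi-\xi'\|\le\|J\xi-J'\xi'\|+|J-J'|\,\|\xi\|,$$

where $L(\gamma)$ is taken on a ball containing all values of $\xi$. So $J\gamma(\xi)$ also changes by $O(\Delta)$. For every $i'\in[d]$,

$$\Omega_{i'}-\Omega_i=c^Nv\sum_k\varrho^NG(\xi_k)\cdot(\gamma_{i'}-\gamma_i)(\xi_k).$$

Hence each $\Omega_{i'}$ changes by $O(\Delta)$. All other entries of $\Psi^0$ already occur in $\Psi_I^0$. This proves (1).

2) Suppose that all groups have fewer than $2qm$ sensors. Take a run through index $\tau$ with $C:=C_\tau\ge1$. Fix a group $P_j$, and choose $k\in[m]$ with $|P_j\cap B_k|\le2q-1$.

Let $x[\mu,\iota;v,w]$ be the real state with

$$\xi_k=\xi^{\mu,\iota},\qquad\xi_{k'}=\xi^{0,0}\ \ (k'\ne k),\qquad\boldsymbol\pi_1=\dots=\boldsymbol\pi_m=0,\qquad\mathbf v=v,\qquad\mathbf w=w.$$

It lies in $\mathcal X$ for $v,w\in[0,1]$. At such a state $\Gamma$ vanishes on every $\xi_{k'}$, including $\xi_k$. By (5), the reading $\boldsymbol\eta_k^i$ and the last reading of sensor $i$ of $H$ are

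$$(\alpha_{r_\mu}(\theta_\mu),\,w)\ \text{ if }i>\iota,\qquad(\beta_{r_\mu}(\theta_\mu),\,w+vk_\mu)\ \text{ if }i\le\iota.$$

Its other readings do not depend on $\mu$, $\iota$, or $w$. Consequently:

- Passing from $x[\mu,\iota-1;v,w]$ to $x[\mu,\iota;v,w]$ changes only $B_k$ and sensor $\iota$ of $H$.
- Passing from $x[\mu,d;v,w]$ to $x[\mu+1,0;v,w+vk_\mu]$ changes only $B_k$.

Each step changes at most $2q$ sensors of $P_j$, so it preserves $\Psi^j$. Following the run once with $v=1/C$ and once with $v=0$ gives

$$\Psi^j(x[0,0;\tfrac1C,0])=\Psi^j(x[\tau,0;\tfrac1C,1]),\qquad\Psi^j(x[0,0;0,1])=\Psi^j(x[\tau,0;0,1]).$$

Let $x^-=x[0,0;0,0]$ and $x^+=x[0,0;0,1]$. These states do not depend on $j$, $k$, or $\tau$, and $\|x^+-x^-\|=1$. Let $\varpi$ be the modulus of continuity of $\Psi$ on $\mathcal X$. Changing $v$ by $1/C$ at each end of the run, and taking the maximum over $j$, we obtain

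$$\|\Psi(x^+)-\Psi(x^-)\|\le2\varpi(1/C_\tau).\tag{7}$$

For a divergent run the right side tends to zero. This contradicts the injectivity of $\Psi$. ■

### C. Decompositions

Theorem 1 does not settle Problem 2, because its small groups need not come from a decomposition. A second construction is needed.

**Theorem 2.** Fix $q,m\ge1$. From any program one can compute an admissible system with $p=(2q+1)(m+2)$ sensors, and dimension depending only on $q$ and $m$, with the following properties.

1. If the program is solvable, there is a smooth decomposition with $m+1$ groups, each of at most $6q+3$ sensors.
2. If the program is divergent, every decomposition has a group equal to $[p]$. □

Thus, in case 2, no decomposition improves on the centralized search.

*Proof of Theorem 2:* The oscillators are, in order,

$$c,\quad\boldsymbol\xi,\quad\mathbf v_1,\dots,\mathbf v_m,\quad\mathbf o_1,\dots,\mathbf o_m,\quad\mathbf e_1,\dots,\mathbf e_d,\quad\mathbf w=x_N.$$

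Each $\mathbf e_i$ has as many entries as $G$. Put $V=\varrho^N\sum_kv_k$. Again each block has $d$ sensors.

| Sensor | Readings |
|---|---|
| Sensor $i$ of $H$ | $c$; all $\mathbf v_k$; $\boldsymbol\eta^i$; $\langle\mathbf w;VK_i(\xi)+G(\xi)\cdot e_i\rangle$ |
| Each sensor of $B_0$ | $c$; $\boldsymbol\xi$; all $\mathbf v_k$; $\mathbf e_1,\dots,\mathbf e_d$ |
| Each sensor of $B_k$, $k\in[m]$ | $\mathbf v_k$; $\mathbf o_k$ |

Admissibility follows as before. The oscillators $\mathbf o_k$ only ensure that no sensor is superfluous.

1) Put $\tilde{\mathbf w}=\mathbf w+c^NVU(\xi)$. For each entry $x_\nu$ of $\mathbf e_i$, with corresponding entry $\gamma$ of $\gamma_i$, put

$$\tilde x_\nu=x_\nu+c^\nu\varrho^{N-\nu}\gamma(\xi)\sum_kv_k.$$

The new vector $\tilde{\mathbf e}_i$ has value $\tilde e_i=e_i+V\gamma_i(\xi)$. These substitutions define a smooth triangular diffeomorphism $T_x$. Partition its coordinates as

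$$\mathsf x^0=(c,\boldsymbol\xi,\tilde{\mathbf e}_1,\dots,\tilde{\mathbf e}_d,\tilde{\mathbf w}),\qquad\mathsf x^k=(\mathbf v_k,\mathbf o_k),\quad k\in[m].$$

The sensors of $B_0$ make the same substitution for the $\mathbf e_i$. Sensor $i$ of $H$ adds $c^NV\varphi(\eta^i)$ to its last reading. By (6), that reading becomes $\tilde{\mathbf w}+c^NG(\xi)\cdot\tilde e_i$, a function of $\mathsf x^0$ alone. The other sensors are unchanged. Each of these maps is a smooth diffeomorphism of the sensor's own data. Hence (2) holds, with $P_0=H\cup B_0$ and $P_k=H\cup B_0\cup B_k$.

2) Consider any decomposition. Let $E^j(x)$ be the projector onto the $j$-th block of coordinates, pulled back by $DT_x(x)$. Define $E_i^j(z)$ similarly from $DT_i(z)$, with $E_i^j=0$ if $i\notin P_j$. Then $\sum_jE^j$ is the identity, and $E_i^j$ is bounded on the compact set $\Phi_i(\mathcal X)$. Differentiating (2) in the interior of $\mathcal X$ gives

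$$D\Phi_i(x)\,E^j(x)=E_i^j(\Phi_i(x))\,D\Phi_i(x).\tag{8}$$

In particular, $E^j(x)$ preserves every $\ker D\Phi_i(x)$.

Call a real state *special* if $\xi\in Z$ and all oscillators other than $c$ and $\boldsymbol\xi$ vanish. Special states are interior. At such a state $V$, $G$, and $e_i$ vanish, so the last reading of sensor $i$ of $H$ has differential

$$\mathrm d\mathbf w+K_i(\xi)\sum_{k'}\mathrm d\mathbf v_{k'}.\tag{9}$$

Let $\partial_w$ and $\partial_k$ be the real coordinate directions of $\mathbf w$ and $\mathbf v_k$. Fix a divergent run. Since the $E^j$ sum to the identity, we can choose $j$ such that

$$\operatorname{Re}\mathrm d\mathbf w(E^j\partial_w)\ne0\quad\text{at the special state with }\xi=\xi^{0,0}.\tag{10}$$

Write $E=E^j$. Suppose that some sensor is outside $P_j$. Every sensor reads some $\mathbf v_k$, so (8) gives $\mathrm d\mathbf v_k\circ E=0$ for some $k$.

For $k'\neq k$, the direction $\partial_k$ lies in the kernel of the sensors of $B_{k'}$. The direction $\partial_w$ lies in this kernel for every $k'\in[m]$. Since $E$ preserves these kernels,

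$$\mathrm d\mathbf v_{k'}(E\partial_w)=\mathrm d\mathbf v_{k'}(E\partial_k)=0\qquad\text{for all }k'\in[m].\tag{11}$$

At a special state, the data of sensor $i$ of $H$ are $z(\eta^i):=(1,0,\eta^i,0)$. In its data space, let $W$ be the real part of the last reading, and let $\partial_k'$ be the real direction of its reading $\mathbf v_k$. Define the bounded functions

$$\mathsf a_i(\eta)=\mathrm dW\big(E_i^j(z(\eta))\,\partial_W\big),\qquad\mathsf b_i(\eta)=\mathrm dW\big(E_i^j(z(\eta))\,\partial'_k\big),\qquad\eta\in[-1,1]^4.$$

By (9), we have $D\Phi_i\,\partial_w=\partial_W$ and $D\Phi_i\,\partial_k=\partial_k'+K_i\partial_W$. Substituting into (8) and using (9) and (11) yields

$$\mathsf a_i(\eta^i)=\operatorname{Re}\mathrm d\mathbf w(E\partial_w),\qquad\mathsf b_i(\eta^i)+K_i(\xi)\,\mathsf a_i(\eta^i)=\operatorname{Re}\mathrm d\mathbf w(E\partial_k).\tag{12}$$

The right sides do not depend on $i$.

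Put $\eta_{(\mu)}=\alpha_{r_\mu}(\theta_\mu)$, and compare $i=1$ with $i=2$ in (12). At $\xi^{\mu,0}$, we find $\mathsf a_1=\mathsf a_2$ and $\mathsf b_1=\mathsf b_2$ at $\eta_{(\mu)}$. At $\xi^{\mu,1}$, we then find

$$\mathsf a_1(\eta_{(\mu+1)})=\mathsf a_1(\eta_{(\mu)}),\qquad\mathsf b_1(\eta_{(\mu+1)})=\mathsf b_1(\eta_{(\mu)})-k_\mu\,\mathsf a_1(\eta_{(\mu)}).$$

Therefore

$$\mathsf b_1(\eta_{(\tau)})=\mathsf b_1(\eta_{(0)})-C_\tau\,\mathsf a_1(\eta_{(0)}).$$

By (10) and (12), $\mathsf a_1(\eta_{(0)})\ne0$. This contradicts the boundedness of $\mathsf b_1$. Hence $P_j=[p]$. ■

**Remark 1.** The obstruction is global. For the programs of Lemma 2, the system of Theorem 2 has a decomposition with small groups near every state, even when the program diverges. To see this, note that the sensors of $H$ may use different functions $\varphi_i$. The cost of rule $r$ is $\kappa(\alpha_r(\theta))$, where $\kappa(\eta)$ is $1$, $0$, or $\eta_4$. Near the part of $Z$ indexed by $(r,\iota)$, take $\varphi_i=\kappa$ for $i>\iota$ and $\varphi_i=0$ otherwise. Then (6) holds locally, and away from $Z$ any choice works. Conditions that are checked near each point separately, such as rank or involutivity conditions, therefore cannot characterize decomposability on $\mathcal X$. □

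The degree of the outputs can be reduced to two, at the price of more states and sensors and of repeated frequencies.

**Theorem 3.** Fix $q\ge1$ and a rational $\varepsilon\in(0,\frac12)$. From any program one can compute an admissible system with outputs of degree at most two, and with the following properties, where $p$ is its number of sensors.

1. If the program is solvable, there is a smooth decomposition whose groups have at most $\varepsilon p$ sensors.
2. If the program is divergent, every decomposition has a group of at least $(1-\varepsilon)p$ sensors. □

*Proof:* Start from the system of Theorem 2 with $m\ge2/\varepsilon$. Its only nonlinear terms are in the last readings of $H$. Each of their monomials is a rational multiple of $\mathbf g_0\zeta_1\cdots\zeta_D$, with $D\ge2$. Here $\mathbf g_0$ is some $\mathbf v_k$ or an entry of some $\mathbf e_i$. Each $\zeta_\nu$ is $c$, an entry of $\boldsymbol\xi$, or a conjugate of one of these.

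Put the unconjugated factors first. The frequencies of the partial products $\mathbf g_0\zeta_1\cdots\zeta_\nu$ then rise, and afterwards fall to the frequency of $\mathbf w$. They are therefore all positive.

For each monomial, insert new oscillators $\mathbf g_1,\dots,\mathbf g_{D-1}$ before $\mathbf w$, with the frequencies of these partial products. Replace the product $\mathbf g_0\zeta_1\cdots\zeta_D$ by $\zeta_D\mathbf g_{D-1}$. For each new oscillator, add $d$ sensors with the single reading

$$\tilde{\mathbf g}_\nu=\mathbf g_\nu-\zeta_\nu\mathbf g_{\nu-1}.$$

All outputs now have degree at most two, and the system is admissible by triangularity. Use the $\tilde{\mathbf g}_\nu$ as coordinates in place of the $\mathbf g_\nu$. Then

$$\zeta_D\mathbf g_{D-1}=\mathbf g_0\zeta_1\cdots\zeta_D+\sum_{\nu=1}^{D-1}\tilde{\mathbf g}_\nu\,\zeta_{\nu+1}\cdots\zeta_D.\tag{13}$$

Let $p_0$ be the number of sensors outside $B_1,\dots,B_m$. Duplicate sensors until each of these $m$ blocks has $p_0$ members, so that $p=(m+1)p_0$.

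1) Include all $\tilde{\mathbf g}_\nu$ in $\mathsf x^0$. The extra terms in (13) depend only on $\mathsf x^0$, so the previous decomposition works. Its groups have at most $2p_0\le\varepsilon p$ sensors.

2) Repeat the previous argument, with $\partial_w$ and $\partial_k$ taken in the new coordinates. At special states the new oscillators vanish, and (9) gains only a linear combination of the $\mathrm d\tilde{\mathbf g}_\nu$. Both directions lie in the kernels of the new sensors. Hence this combination vanishes on them and on their images under $E$, and (12) is unchanged. The group $P_j$ therefore contains every sensor that reads some $\mathbf v_k$. There are at least $mp_0\ge(1-\varepsilon)p$ such sensors. ■

### D. Undecidability and Noise Gain

**Corollary 1.** Fix $q\ge1$ and $m\ge5$, and let $p=(2q+1)(m+2)$. Consider any one of the following properties, on the stated class of admissible systems.

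1. A local scheme exists with groups of size at most $\bar p$, where $4q+2\le\bar p<2qm$ is fixed. The systems have $p$ sensors and the dimension in Theorem 1.
2. A decomposition exists with groups of size at most $\bar p$, where $6q+3\le\bar p<p$ is fixed. The systems have $p$ sensors and the dimension in Theorem 2.
3. A decomposition exists in which no group contains more than half of the sensors. The systems have any size, and outputs of degree at most two.

No algorithm halts exactly on the systems of the class that have the property, and none halts exactly on those that lack it. Moreover, each of properties 1 and 2 is undecidable on a family with fixed dynamics and outputs $h+\lambda h'$, where $h,h'$ are fixed polynomial maps and $\lambda\in\mathbb Q$ is the only input. □

In other words, every correct design procedure misses some systems for which the reduction is possible, even if it may run forever on the others. Likewise, every effective list of valid obstructions misses some systems for which the reduction is impossible.

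*Proof of Corollary 1:* Apply Theorem 1, 2, or 3, the last with $\varepsilon=\frac13$.

For the programs of Lemma 2.2, the property holds exactly when the machine does not halt on its input. These instances cannot be enumerated, which rules out the first algorithm.

For the programs of Lemma 2.1, the property fails exactly when the machine has an immortal configuration. These machines cannot be enumerated either: their complement can be, and Hooper's problem is undecidable. This rules out the second algorithm.

For the last claim, fix a universal machine in Lemma 2.2 and put $\lambda=\eta_3^*$. The maps $A_i$, $G$, and $\Gamma$ are affine in $\lambda$, and the $K_i$ do not depend on it. ■

The proof uses only the two extreme cases of each theorem. It therefore also rules out every algorithm that merely separates those cases.

Even when small groups exist, their error guarantee can be poor. If the observers share a common error bound $\delta$, the bound of [1, Theorem 2] is at least

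$$L(\psi)\,\max_{i,j}L(T_i^j)\;\delta,$$

where $\psi$ is a Lipschitz left inverse of $\Psi$. Call the coefficient of $\delta$ the *certified gain*. For the centralized method, the Lipschitz constants in the error bound can be bounded effectively by [14]. The local method has no such bound.

**Corollary 2.** Fix $q\ge1$ and $m\ge5$. There is no computable function $\Lambda$ of the system with the following property: every admissible system with $(2q+1)(m+2)$ sensors that has a local scheme with groups of size at most $4q+2$ also has one with groups of size less than $2qm$ and certified gain at most $\Lambda$. □

*Proof:* Apply Theorem 1 to the program of Lemma 2.1. Suppose that the machine has no immortal configuration and can make $\tau+1$ steps, with $\tau\ge1$. For a scheme with gain at most $\Lambda$, inequality (7) gives

$$1=\|x^+-x^-\|\le\frac{2L(\psi)L(\Psi)}\tau\le\frac{2\Lambda L(\Phi)}\tau.$$

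An upper bound on $L(\Phi)$ over $\mathcal X$ is computable. So $\Lambda$ would give a computable bound on the number of steps of every machine without an immortal configuration. Checking that bound would decide Hooper's problem. ■

**Remark 2.** These results concern the method of [1], in which the projections are fixed in advance and the groups are inspected independently. They do not say that the states of these systems are hard to estimate by other means. For instance, with exact data in Theorem 1, one can recover the $\boldsymbol\xi_k$ by majority vote and then pass them to the block $H$ to correct its offsets. □

## IV. Example

The mechanism is visible in a program with one rule. For rational $\lambda\in[0,1]$, take

$$\alpha(\theta)=(\theta_1,0,0,0),\qquad\beta(\theta)=(\lambda\theta_1,0,0,0),\qquad\kappa(\theta)=\theta_1^2.$$

Let $q=4$ and $m=98$. The system of Theorem 1 then has $900$ sensors, and the centralized search has $\binom{900}4\approx2.7\times10^{10}$ cases.

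For $\lambda<1$, the function $\varphi(\eta)=\eta_1^2/(1-\lambda^2)$ solves (4). The local scheme of Theorem 1 needs only

$$\binom{18}4+98\binom94=15{,}408$$

cases. However, the run whose first coordinates are $1,\lambda,\lambda^2,\dots$ has $C_\tau\to1/(1-\lambda^2)$. By (7), every scheme with groups of fewer than $784$ sensors has certified gain at least $1/(2L(\Phi)(1-\lambda^2))$.

At $\lambda=1$ the same run diverges. Every local scheme then has a group of at least $784$ sensors, and needs more than $1.5\times10^{10}$ cases. Corollary 1 gives a one-parameter family in which the two kinds of parameter cannot be told apart by any algorithm.

## V. Conclusion

We have shown that the existence of small groups for local attack identification is undecidable for systems with linear dynamics and polynomial outputs. This holds both for arbitrary Lipschitz projections and for the decomposition proposed in [1]. For the decomposition, the change from decidable to undecidable occurs between linear and quadratic outputs.

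Our examples have no input, and their positive instances use smooth transformations that need not be analytic. The problems remain open for controllable systems and for transformations required to be analytic or polynomial. It is also open whether Problem 1 is undecidable for quadratic outputs.
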